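# The cost of ignoring dependence in Stein estimation for local dependency exponential random graph models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stein estimator for a local dependency exponential random graph model is computed by a logistic regression which treats dependent edges as independent. We ask how over-confident this regression can be. For statistics which are polynomials of degree $r$, such as subgraph counts, the answer is governed by $r$ and by the total weight $b$ of the negative coefficients at one edge. Positive coefficients, however large, cost nothing, and neither does the size of the blocks. The sandwich covariance exceeds the nominal one by a factor of at most $22r^2(1+b)$, and the order in $b$ is optimal. In attractive models, the $r$th root of the pseudo-likelihood ratio between ordered parameters has mean at most one, and this exponent is optimal. A local version holds for all signs. These inequalities give finite-sample confidence regions which require no simulation and remain valid for a single block.

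**Keywords:** Local dependency exponential random graph model; pseudo-likelihood; Godambe matrix; e-value; Stein's method

## 1 Introduction

In the local dependency exponential random graph model (LERGM) of [18], a network is split into $K$ blocks of at most $M$ vertices. The subgraphs within and between blocks are independent exponential random graphs. Fischer, Reinert and Xu [12] estimate the parameter by setting a Glauber dynamics Stein operator equal to zero. With the sufficient statistics as test functions, this yields the maximum pseudo-likelihood estimator. Their guarantees come from the independence of the blocks, and dependence inside a block is costly: their error bound is of order $K^{-1/2}M^{5+C}\exp(cM^C)$ when the change statistics are of order $M^C$.

The estimating equations are those of a logistic regression with one observation per possible edge [20]. The standard errors reported by this regression are known to be unreliable [10, 17], as is also noted in [12, Section 4.2]. Previous work has aimed at replacing them. Here we ask how much too small they can be. The Cauchy–Schwarz inequality only shows that the variance is understated by a factor of at most order $M^2$.

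Suppose that the statistics are polynomials of degree at most $r$ in the edge indicators. Let $b$ be the largest total weight of negative coefficients of the log-density at one edge. If all subgraph parameters other than the edge parameter $\beta_1$ are non-negative, then $b=\max\{-\beta_1,0\}$, whatever their sizes. We prove three results, uniformly in $K\ge1$ and $M$.

1. The sandwich covariance is at most $22r^2(1+b)$ times the nominal covariance (Theorem 3.1). In the edge–two-star model with a fixed parameter, the factor stays bounded as the block grows if and only if the two-star parameter is non-negative.
2. In attractive models, the $r$th root of the pseudo-likelihood ratio between ordered parameters has mean at most one (Theorem 4.2). It can therefore be used in tests as if it were a likelihood ratio.
3. For arbitrary signs, the same holds for nearby parameters with an exponent depending only on $r$ and $b$ (Theorem 4.5). Hence an inflated Wald ellipsoid of the logistic regression is a finite-sample confidence region, subject to a condition which can be checked from the data.

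Earlier bounds control all interactions, whatever their sign. They assume a bounded norm of the interaction matrix [5], bounded row sums of a cubic tensor [16], or a bound on a coupling matrix [19]. The closest work is that of Dagan, Daskalakis, Dikkala and Kandiros [7]. They compare the first two derivatives of the log-pseudo-likelihood for Ising models, with constants exponential in the absolute row sums. For unscaled two-star or triangle counts these row sums grow linearly in $M$. Studentised central limit theorems are available for local interactions [6] and under bounded row sums [8]. Exact e-values for unnormalised models can be obtained by running Markov chains [9]. To our knowledge, bounds which do not depend on the positive coefficients are new.

Section 2 sets up the model and the estimator. Section 3 contains the variance bound and the matching examples. Section 4 treats the pseudo-likelihood ratio and confidence regions. Three auxiliary lemmas are proved in the Appendix.

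## 2 The model and the Stein estimator

Let $E$ be the set of possible edges and $N=|E|$. A graph is a point $x\in\{0,1\}^E$, and $x\setminus W$ is $x$ with the edges in $W\subseteq E$ deleted. We identify a function $f$ on $\{0,1\}^E$ with its multilinear polynomial, and write
$$f(x)=\sum_{F\subseteq E}\hat f(F)\,x^F,\qquad x^F=\prod_{m\in F}x_m,\qquad \|f\|_*=\max_{m\in E}\sum_{F\ni m}|\hat f(F)|.$$
The change $\Delta_mf$ is the value of $f$ at $x_m=1$ minus its value at $x_m=0$. We put $\sigma(t)=1/(1+e^{-t})$, $\Sigma(t)=\log(1+e^t)$ and $t^\pm=\max\{\pm t,0\}$.

**Definition 2.1.** For $s:\{0,1\}^E\to\mathbb R^d$ and $\beta\in\mathbb R^d$, the exponential random graph model is the distribution $\mu_\beta(x)\propto\exp\langle\beta,s(x)\rangle$. It is a LERGM if $s=(s_W,s_B)$, where $s_W$ is a sum of statistics of the within-block subgraphs and $s_B$ is a sum of statistics of the between-block subgraphs.

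Our proofs do not use the blocks. The results apply to a whole LERGM, or to its within-block and between-block parts separately. Throughout, $X\sim\mu_\beta$ and the following assumption is in force.

**Assumption 2.2.** Each $s_i$ has degree at most $r$, and $1,s_1,\dots,s_d$ are linearly independent.

Then $|a|_*=\|\langle a,s\rangle\|_*$ is a norm on $\mathbb R^d$.

**Definition 2.3.** Write $\langle\beta,s(x)\rangle=\sum_Fc_Fx^F$. The *negative weight* of $\beta$ is
$$b(\beta)=\max_{m\in E}b_m,\qquad b_m=\sum_{F\ni m}c_F^- .$$
We call $\beta$ *attractive* if $\Delta_m\Delta_k\langle\beta,s\rangle\ge0$ for all $m\neq k$.

**Example 2.4.** Let $s_1$ count edges and let $s_2,\dots,s_d$ count subgraphs with at most $r$ edges inside the blocks. If $\beta_2,\dots,\beta_d\ge0$, then $\beta$ is attractive and $b(\beta)=\beta_1^-$. If instead each count of a subgraph on $v$ vertices is divided by $M^{v-2}$, then for all signs $b(\beta)\le C\sum_i\beta_i^-$, where $C$ depends only on the subgraphs.

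Put
$$h_m=\langle\beta,\Delta_ms\rangle,\quad p_m=\sigma(h_m),\quad q_m=1-p_m,\quad v_m=p_mq_m,\quad \xi_m=x_m-p_m.$$
Thus $p_m$ is the conditional probability of edge $m$ given all other edges. The Stein operator of [12] and its Dirichlet form are
$$\mathcal A_\beta f=-\sum_m\xi_m\Delta_mf,\qquad \mathcal D(f)=\sum_m\mathbb E[v_m(\Delta_mf)^2].$$
The Stein estimator $\hat\beta$ solves $g(X,\hat\beta)=0$, where $g(x,\beta)=\mathcal A_\beta s(x)$. This is the gradient of the convex negative log-pseudo-likelihood $G(x,\beta)=\sum_m(\Sigma(h_m)-x_mh_m)$, whose Hessian is $\mathcal G(x,\beta)=\sum_mv_m\Delta_ms\,\Delta_ms^\top$. Let
$$J=\mathbb E[g(X,\beta)g(X,\beta)^\top],\qquad H=\mathbb E[\mathcal G(X,\beta)].$$
The normal approximation in [12] has the sandwich covariance $H^{-1}JH^{-1}$. Logistic regression estimates the nominal covariance $H^{-1}$.

For $a\in\mathbb R^d$ and $f=\langle a,s\rangle$, the log-pseudo-likelihood ratio is
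$$\Lambda(a)=G(X,\beta)-G(X,\beta+a)=\sum_m\varphi_m(\Delta_mf),\qquad \varphi_m(u)=x_mu-\log(q_m+p_me^u).$$
Both $\varphi_m$ and $\Lambda$ are concave and vanish at zero. Since $|\sigma''|\le\sigma'$,
$$e^{-|u|}\sigma'(h)\le\sigma'(h+u)\le e^{|u|}\sigma'(h).\tag{1}$$
Taylor's formula then gives
$$\xi_mu-\tfrac34v_mu^2\le\varphi_m(u)\le\xi_mu-e^{-1}v_mu^2,\qquad |u|\le1.\tag{2}$$

## 3 The variance of the Stein operator

**Theorem 3.1.** Suppose that $b(\beta)\le b$. Then every $f$ of degree at most $r$ satisfies
$$\mathbb E[(\mathcal A_\beta f)^2]\le22r^2(1+b)\,\mathcal D(f).$$
In particular, $H^{-1}JH^{-1}\preceq22r^2(1+b)H^{-1}$.

The proof expands the variance over pairs of edges, as in the Bochner method [4], and conditions on a random set of edges, as in [7].

*Proof.* Write $\langle\beta,s\rangle=P-Q$ with $P=\sum c_F^+x^F$ and $Q=\sum c_F^-x^F$. Put $P_m=\Delta_mP$ and $P_{mk}=\Delta_m\Delta_kP$, and likewise for $Q$. We have $0\le Q_m\le b$, and so
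$$q_mP_m\le\sigma(-h_m)(h_m+b)\le\int_{-b}^{h_m}\sigma(-t)\,dt\le\Sigma(b).$$
Each monomial of $P_m$ has at most $r-1$ variables, so $\sum_{k\ne m}x_kP_{mk}\le(r-1)P_m$. Therefore
$$q_m\sum_{k\ne m}x_kP_{mk}\le(r-1)\Sigma(b),\qquad \sum_{k\ne m}Q_{mk}\le(r-1)b.\tag{3}$$
With $\bar x_m=1-x_m$, define the following sum over ordered pairs:
$$\mathcal R=\sum_{m\ne k}\mathbb E\big[\bar x_m\bar x_k\,p_mp_k\,e^{-Q_{mk}}(\Delta_m\Delta_kf)^2\big].$$

*Step 1: reduction to $\mathcal R$.* Let $u_m\ge0$, $m\in E$, be functions such that $u_m$ does not depend on $x_m$. Fix $m\ne k$ and the values of all other edges. Let $p_m^j,u_m^j$ denote the values at $x_k=j$, and $p_k^i,u_k^i$ those at $x_m=i$. Let $w_{ij}$ be the value of $\mu_\beta|\xi_m\xi_k|$ at $(x_m,x_k)=(i,j)$. If $\mu_{00}$ is the probability of the graph with $x_m=x_k=0$ and $\tau=P_{mk}-Q_{mk}$, then
$$(w_{00},w_{10},w_{01},w_{11})=\mu_{00}\,\big(p_m^0p_k^0,\ p_m^0p_k^1,\ p_m^1p_k^0,\ e^{-\tau}p_m^1p_k^1\big).$$
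The ratios $p_m^1/p_m^0$ and $p_k^1/p_k^0$ lie between $1$ and $e^\tau$. In particular $w_{11}\le e^{|\tau|}w_{00}$. Hence $\kappa=e^{-Q_{mk}}w_{00}$ satisfies
$$\kappa\le\min\{w_{10},w_{01}\},\qquad w_{00}-\kappa\le Q_{mk}w_{00},\qquad w_{11}-\kappa\le(P_{mk}+2Q_{mk})w_{11}.$$
As $u\ge0$, these four graphs contribute to $\mathbb E[\xi_m\xi_ku_mu_k]$ the amount
$$\sum_{i,j}(-1)^{i+j}w_{ij}u_m^ju_k^i\le\kappa\,\Delta_ku_m\,\Delta_mu_k+Q_{mk}w_{00}u_m^0u_k^0+(P_{mk}+2Q_{mk})w_{11}u_m^1u_k^1.$$
Sum over the values of the other edges and over $m\ne k$. By $2|\xi_m\xi_k|u_mu_k\le\xi_m^2u_m^2+\xi_k^2u_k^2$ and symmetry, the last two terms add up to at most
$$\sum_m\mathbb E\Big[\xi_m^2u_m^2\sum_{k\ne m}(x_mx_kP_{mk}+2Q_{mk})\Big]\le(r-1)(\Sigma(b)+2b)\sum_m\mathbb E[v_mu_m^2].$$
Here we used (3), and that $\xi_m^2$ and $x_m\xi_m^2$ have conditional means $v_m$ and $v_mq_m$ given the other edges.

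Apply this to $u_m=(\Delta_mf)^+$ and to $u_m=(\Delta_mf)^-$. Since
$$|\Delta_k(\Delta_mf)^+|+|\Delta_k(\Delta_mf)^-|=|\Delta_m\Delta_kf|,$$
the terms containing $\kappa$ in the two cases add up to at most $\mathcal R$. Including the diagonal terms and using $(y-y')^2\le2y^2+2y'^2$, we obtain
$$\mathbb E[(\mathcal A_\beta f)^2]\le2\big(1+(r-1)(\Sigma(b)+2b)\big)\mathcal D(f)+2\mathcal R.\tag{4}$$

*Step 2: a bound on $\mathcal R$.* Let $W$ contain each edge with probability $\rho$, independently of each other and of $X$. Given $W$ and the edges outside $W$, the law of $X_W$ has the form required in Lemma A.1. The product measure has edge probabilities $p_m^W=\sigma(h_m(x\setminus W))$. The sets are the $F\cap W$ with $|F\cap W|\ge2$, with coefficients $c_Fx^{F\setminus W}$. Let $V\subseteq W$ be the resulting set of free edges.

Under a product measure with edge probabilities $\pi_k$, a polynomial $u$ of degree at most $r-1$ satisfies
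$$\sum_k\pi_k(1-\pi_k)\mathbb E[(\Delta_ku)^2]\le(r-1)\mathbb E[u^2],$$
as its orthogonal expansion shows. Apply this conditionally to $u=\Delta_mf$ for $m\in V$. The variable $\bar x_m$ is conditionally independent of the other edges, and so
$$\sum_{m\ne k}\mathbb E\big[1_{\{m,k\in V\}}\bar x_m\bar x_kp_m^Wp_k^W(\Delta_m\Delta_kf)^2\big]\le(r-1)\sum_m\mathbb E\big[1_{\{m\in V\}}\bar x_mp_m^W(\Delta_mf)^2\big].\tag{5}$$

We evaluate both sides by fixing $X=x$. If $m\in W$ and $x_m=0$, then $m$ is free with probability $e^{-b_m^W}$, where
$$b_m^W=\sum_{F\ni m,\ |F\cap W|\ge2}c_F^-x^{F\setminus W}.$$
As $h_m(x)\ge h_m(x\setminus W)-b_m^W$, we have $e^{-b_m^W}p_m^W\le p_m$. Thus the right side of (5) is at most $(r-1)\rho\,\mathcal D(f)$.

For the left side, let $x_m=x_k=0$ and condition on $m,k\in W$. Given $W$, both edges are free with probability $e^{-T}$, where $T$ is the sum of $c_F^-x^{F\setminus W}$ over those $F$ which meet $\{m,k\}$ and have $|F\cap W|\ge2$. The sets with $F\cap W=\{m,k\}$ contribute at most $Q_{mk}(x)$. All other sets in the sum meet $W\setminus\{m,k\}$. Averaging over $W$ gives
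$$\mathbb E_W[T]\le Q_{mk}+2(r-1)\rho b.$$
Next let $t=P_m(x\setminus W)/P_m(x)$, with $t=1$ if $P_m(x)=0$. Since $x_k=0$, no monomial contributing to $P_m(x)$ contains $k$, so $\mathbb E_W[1-t]\le(r-1)\rho$. Moreover,
$$h_m(x\setminus W)\ge tP_m(x)-Q_m(x)\ge th_m(x)-(1-t)b.$$
Concavity of $\log\sigma$ yields $\log p_m^W\ge\log p_m-(1-t)\Sigma(b)$, and the same argument applies to $k$. By Jensen's inequality, the left side of (5) is at least $\rho^2e^{-2\rho\ell}\mathcal R$, where $\ell=(r-1)(\Sigma(b)+b)$. The choice $\rho=\min\{1,1/(2\ell)\}$ gives
$$\mathcal R\le(r-1)(1+2e\ell)\,\mathcal D(f).$$

Insert this into (4) and use $\Sigma(b)\le b+\log2$. The resulting constant is at most $(1+b)(2+6(r-1)+22(r-1)^2)\le22r^2(1+b)$. Taking $f=\langle a,s\rangle$ gives $J\preceq22r^2(1+b)H$, and the second claim follows. ∎

Negative coefficients do have a cost. The ratio $J_{11}/H_{11}$ below is the ratio of the sandwich variance to the nominal variance for the linear combination $\langle He_1,\hat\beta\rangle$.

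**Proposition 3.2.** Consider one block with $n$ vertices, where $s_1$ counts edges and $s_2$ counts two-stars.

(i) If $b>0$ and $\beta=\big(b/2,\,-b/(2n-4)\big)$, then $b(\beta)=b$ and $\liminf_{n\to\infty}J_{11}/H_{11}\ge1+b/4$.

(ii) If $\beta$ is fixed with $\beta_2<0$, then $J_{11}/H_{11}\ge c\log n$ for some $c=c(\beta)>0$ and all large $n$.

*Proof.* Put $\gamma=-\beta_2$. For $m\ne k$ we have $\mathbb E[\xi_m\xi_k]=-\mathbb E[v_k\Delta_kp_m]$. This vanishes unless $m$ and $k$ share a vertex, which we write as $m\sim k$. In that case the identity
$$\sigma(h)-\sigma(h-\gamma)=(1-e^{-\gamma})\sigma(h)(1-\sigma(h-\gamma))$$
gives $-\Delta_kp_m\ge(1-e^{-\gamma})v_m$. Summing over vertices $i$,
$$\sum_{m\sim k}v_mv_k=\sum_i\Big(\sum_{m\ni i}v_m\Big)^2-2\sum_mv_m^2\ge\frac4n\Big(\sum_mv_m\Big)^2-\frac12\sum_mv_m .$$
Hence
$$J_{11}/H_{11}\ge1+(1-e^{-\gamma})\big(4H_{11}/n-1/2\big).\tag{6}$$
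Let $D_i$ be the degree of vertex $i$.

In case (i), each edge lies in $2n-4$ possible two-stars, so $b(\beta)=b$. The density is proportional to $e^{-\gamma T/2}$ with $T=\sum_i(D_i-\frac{n-1}2)^2$. The mean of $T$ decreases in $\gamma$, so it is at most $n(n-1)/4$. By symmetry, $h_{ij}=\gamma(n-2-D_i-D_j+2x_{ij})\to0$ in probability. Thus $H_{11}\sim n^2/8$, and (6) gives the claim.

In case (ii), let $\bar D=\mathbb E[D_i]$. We have $p_{ij}\ge\sigma(\beta_1)e^{-\gamma(D_i+D_j)}$, so Jensen's inequality gives $\bar D\ge(n-1)\sigma(\beta_1)e^{-2\gamma\bar D}$. Hence $\bar D$ is at least of order $\log n$. Since $q_m\ge\sigma(-\beta_1)$, we have $H_{11}\ge\sigma(-\beta_1)n\bar D/2$, and (6) applies. ∎

**Remark 3.3.** A factor $r$ is also needed. Let $X$ be a Bernoulli graph with edge probability $p$ on a fixed vertex set, and let $f$ count a subgraph with $r$ edges. The orthogonal component $f_j$ of degree $j$ satisfies $\mathcal A_\beta f_j=-jf_j$, and $\mathbb E[f_j^2]\asymp p^{2r-j}$ as $p\to0$. Therefore $\mathbb E[(\mathcal A_\beta f)^2]/\mathcal D(f)\to r$.

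We do not know whether the factor $r^2$ in Theorem 3.1 can be reduced to $r$, or whether a negative edge parameter needs to be counted in $b$.

## 4 Finite-sample inference

### 4.1 Attractive models

In an attractive model $p_m$ increases with all other edges. The next lemma shows that the residuals $\xi_m$ then obey the same exponential bound as martingale differences, although $p_m$ depends on both past and future.

**Lemma 4.1.** Let $\beta$ be attractive and label the edges $1,\dots,N$. Let $u_m$ be a function of $x_1,\dots,x_{m-1}$, and suppose that the $u_m$ are all non-negative or all non-positive. Then $\mathbb E\big[\exp\sum_m\varphi_m(u_m)\big]\le1$.

*Proof.* Let $Z_m=e^{x_mu_m}/(1+p_m(e^{u_m}-1))$ and suppose that all $u_m\ge0$. Fix all edges except $m$. Then $Z_m$ increases in $x_m$ and has conditional mean one. For $k<m$, the variable $Z_k$ depends on $x_m$ only through $p_k$, so it decreases in $x_m$. An increasing and a decreasing function of one variable have non-positive covariance. Hence
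$$\mathbb E[Z_1\cdots Z_m]\le\mathbb E[Z_1\cdots Z_{m-1}],$$
and the claim follows by induction. If all $u_m\le0$, both monotonicities are reversed. ∎

**Theorem 4.2.** Let $\beta$ be attractive. Suppose that the coefficients of $f=\langle a,s\rangle$ are all non-negative or all non-positive. Then
$$\mathbb E\big[e^{\Lambda(a)/r}\big]\le1.$$
For every $r$, the exponent $1/r$ is the largest one with this property.

For subgraph counts, the condition holds whenever $\beta$ and $\beta+a$ are ordered componentwise.

*Proof.* Order the edges uniformly at random. Independently, keep each non-empty set $F$ with $|F|\le r$ with probability $|F|/r$. Write $\mathbb E'$ for the average over these choices, and put
$$u_m=\sum_{F\ni m}\hat f(F)\,x^{F\setminus\{m\}}\,1\{F\text{ is kept and }m\text{ is the last element of }F\}.$$
Each indicator has mean $1/r$. Thus $u_m$ lies between $0$ and $\Delta_mf$, and $\mathbb E'[u_m]=\Delta_mf/r$. The concave function $\varphi_m$ lies above its chord on this interval, so $\mathbb E'[\varphi_m(u_m)]\ge\varphi_m(\Delta_mf)/r$. By Jensen's inequality,
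$$e^{\Lambda(a)/r}\le\mathbb E'\Big[\exp\sum_m\varphi_m(u_m)\Big].$$
Lemma 4.1 applies for each outcome of the choices, which proves the inequality.

For optimality, note that as $t\to0$,
$$\mathbb E\big[e^{\lambda\Lambda(ta)}\big]=1+\tfrac12\lambda t^2\big(\lambda\,\mathbb E[(\mathcal A_\beta f)^2]-\mathcal D(f)\big)+o(t^2).$$
By Remark 3.3, this can exceed one whenever $\lambda>1/r$. ∎

**Corollary 4.3.** Let $\beta$ be attractive, let each $s_i$ have non-negative coefficients, and let $\alpha\in(0,1)$. Put $j_0=\lceil\frac12\log_2N\rceil$ and $z=\log(2d(j_0+1)/\alpha)$. With probability at least $1-\alpha$,
$$|g_i(X,\beta)|\le2\max\Big\{\sqrt{rz\,\mathcal G_{ii}(X,\beta)},\ rz\|s_i\|_*\Big\},\qquad i=1,\dots,d.\tag{7}$$

*Proof.* Rescale so that $\|s_i\|_*=1$. By Theorem 4.2 and Markov's inequality, with probability at least $1-\alpha$ we have $\Lambda(\pm te_i)\le rz$ for all $i$ and all $t\in\{1,2^{-1},\dots,2^{-j_0}\}$. Then (2) gives
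$$|g_i|\le rz/t+\tfrac34t\,\mathcal G_{ii}.$$
The right side is smallest at $t^*=(4rz/(3\mathcal G_{ii}))^{1/2}$, and $t^*\ge N^{-1/2}$ because $\mathcal G_{ii}\le N/4$. If $t^*>1$, then $t=1$ gives the bound $2rz$. Otherwise some grid point is within a factor $\sqrt2$ of $t^*$, and it gives at most $2\sqrt{rz\mathcal G_{ii}}$. ∎

**Example 4.4.** The attractive parameters which satisfy (7) form a confidence region, and every quantity in it is computed from the observed graph. Take the within-block edge–triangle model with 100 blocks of 30 vertices and $\alpha=0.05$. The threshold in (7) is then below nine nominal standard deviations once $\mathcal G_{ii}\ge20\|s_i\|_*^2$. In this model Theorem 4.2 gives the exponent $1/3$. Hölder's inequality over Besag's coding sets [2] gives at most $1/(M-1)$.

### 4.2 Arbitrary signs

Corollary 4.3 treats one statistic at a time, which is wasteful when the change statistics are nearly collinear. We now allow all directions and drop attractiveness.

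**Theorem 4.5.** There is $\lambda_r>0$, depending only on $r$, with the following property. If $b(\beta)\le b$ and $\lambda=\lambda_re^{-7b}$, then
$$\mathbb E\left[\exp\left(\frac{\lambda\,\Lambda(a)}{\max\{1,|a|_*\}}\right)\right]\le1\qquad\text{for all }a\in\mathbb R^d.$$

*Proof.* Concavity gives $\Lambda(a)/t\le\Lambda(a/t)$ for $t\ge1$, so we may assume that $f=\langle a,s\rangle$ has $\|f\|_*\le1$. Put $u_m=\Delta_mf$, so that $|u_m|\le1$.

*Step 1: passing to a uniform measure.* Apply Lemma A.1 with the uniform product measure and all non-empty sets $F$. Given $X=x$, edge $m$ is free with probability $\theta_m=\exp(-b_m-x_mh_m)$. Since $e^{-h_m}=q_m/p_m$ and $p_m\ge\sigma(-b_m)$,
$$\xi_m=\theta_m\,e^{b_m}(2x_m-1)p_m,\qquad \theta_mx_m\le4e^bv_m.$$
Let $c_0=e^{-b-1}/4$ and
$$S=\sum_{m\in V}e^{b_m}(2x_m-1)p_mu_m,\qquad Y=\sum_{m\in V}x_mu_m^2,\qquad Z=\sum_{m\in V}u_m^2.$$
By (2), $\Lambda(a)\le\mathbb E[S-c_0Y\mid X]$. By Jensen's inequality, it suffices to show that $\mathbb E_\omega[e^{\lambda(S-c_0Y)}]\le1$, where $\mathbb E_\omega$ is the expectation given the variable $\omega$ of Lemma A.1. Under $\mathbb E_\omega$ the vector $x_V$ is uniform. Write $\zeta=\mathbb E_\omega[Z]$, so that $\mathbb E_\omega[Y]=\zeta/2$.

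*Step 2: the quadratic terms.* Both $Y$ and $Z$ have the form $T=\sum_{m\in V}w_m^2$ with $|w_m|\le1$. Flipping $x_k$ changes $w_m$ by at most $B_{mk}$, where $B_{mm}=1$ and $B_{mk}=\sum_{F\supseteq\{m,k\}}|\hat f(F)|$ for $m\ne k$. The matrix $B$ is symmetric with row sums at most $r$, so its spectral norm is at most $r$. Flipping $x_k$ decreases $T$ by at most $2\sum_mB_{mk}|w_m|$. Hence Lemma B.1 applies with $D=4r^2$, and
$$\mathbb E_\omega[e^{tZ}]\le e^{4t\zeta},\qquad \mathbb E_\omega[e^{-tY}]\le e^{-t\zeta/4},\qquad 0\le t\le1/(4r^2).\tag{8}$$

*Step 3: writing $S$ as an average of Rademacher sums.* For $U\subseteq V$ let $u_m^U=\mathbb E_\omega[u_m\mid x_{V\setminus U}]$. Let $\mathbb E_t$ average over a set $U$ which contains each element of $V$ independently with probability $t$. For $m\in V$, the quantity $t^{-1}\mathbb E_t[1_{\{m\in U\}}u_m^U]$ equals $u_m$ with each $x_k$, $k\in V$, replaced by $(1-t)x_k+t/2$. This is a polynomial in $t$ of degree at most $r-1$, with value $u_m$ at zero. Its $r$th difference vanishes, so
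$$u_m=\sum_{j=1}^r(-1)^{j-1}\binom rj\frac rj\,\mathbb E_{j/r}\big[1_{\{m\in U\}}u_m^U\big].$$
Let $\nu=\sum_{j=1}^r\binom rjr/j$ be the total weight in this formula.

Next take $\rho$ from Lemma B.2, and let $W$ contain each element of $E$ independently with probability $\rho$. Let $\tilde p_m^W$ be the multilinear polynomial of $p_m$ evaluated at $(x\setminus W)/(1-\rho)$. It does not depend on $x_W$, and $|\tilde p_m^W|\le2$ by Lemma B.2. By multilinearity, its mean given $m\in W$ is $p_m(x)$.

It follows that $S$ is an average of the sums
$$\pm\frac\nu\rho\sum_{m\in U\cap W}e^{b_m}(2x_m-1)\,\tilde p_m^W\,u_m^U,$$
over a sign and sets $U,W$ whose joint law does not depend on $x_V$. Given the edges outside $U\cap W$, such a sum is a Rademacher sum with fixed coefficients. Also $\sum_{m\in V}(u_m^U)^2\le\mathbb E_\omega[Z\mid x_{V\setminus U}]$. The bound $\cosh y\le e^{y^2/2}$ and Jensen's inequality now give
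$$\mathbb E_\omega[e^{tS}]\le\mathbb E_\omega[e^{\Gamma t^2Z}],\qquad\Gamma=2(\nu e^b/\rho)^2.\tag{9}$$

*Step 4: conclusion.* Let $0<\lambda\le c_0/(32\Gamma)$. Since $\Gamma\ge2r^2$, both $4\Gamma\lambda^2$ and $2c_0\lambda$ are at most $1/(4r^2)$. By the Cauchy–Schwarz inequality, (8) and (9),
$$\mathbb E_\omega\big[e^{\lambda(S-c_0Y)}\big]\le\exp\big(8\Gamma\lambda^2\zeta-c_0\lambda\zeta/4\big)\le1.$$
As $\rho\ge e^{-2b}/(41r)$, we have $c_0/(32\Gamma)\ge\lambda_re^{-7b}$ for a constant $\lambda_r>0$. ∎

The next result uses the mixture argument for convex losses (compare [14]) and the self-concordance of the logistic loss [1].

**Corollary 4.6.** Let $b(\beta)\le b$, let $\lambda$ be as in Theorem 4.5, and put $z=2+\lambda^{-1}\log(N^d/\alpha)$ for $\alpha\in(0,1)$. With probability at least $1-\alpha$ the following holds. If a Stein estimator $\hat\beta$ exists and the ellipsoid
$$\mathcal C=\{a\in\mathbb R^d:a^\top\mathcal G(X,\hat\beta)\,a\le3z\}$$
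is contained in $\{|a|_*<1\}$, then $\hat\beta-\beta\in\mathcal C$.

*Proof.* Let $\mathcal B=\{|a|_*\le1\}$. By Theorem 4.5 and Markov's inequality, with probability at least $1-\alpha$ the Lebesgue average of $e^{\lambda\Lambda}$ over $\mathcal B$ is at most $1/\alpha$. We work on this event.

We have $|\Lambda|\le N$ on $\mathcal B$. For $a\in\mathcal B$, concavity therefore gives $\Lambda\ge\Lambda(a)-2$ on the set $(1-1/N)a+\mathcal B/N$. This set is contained in $\mathcal B$ and has relative volume $N^{-d}$. Hence $\Lambda\le z$ on $\mathcal B$, and by concavity $\Lambda(a)\le z\max\{1,|a|_*\}$ for all $a$.

Take $a=\hat\beta-\beta$ and $\delta=|a|_*$. Taylor's formula at $\hat\beta$ and (1) give
$$\Lambda(a)\ge a^\top\mathcal G(X,\hat\beta)a\int_0^1(1-t)e^{-t\delta}dt\ge\frac{a^\top\mathcal G(X,\hat\beta)a}{2+\delta},$$
where we used $e^{-t}\ge1-t$. Thus $a/\max\{1,\delta\}\in\mathcal C$. The condition on $\mathcal C$ forces $\delta<1$, and so $a\in\mathcal C$. ∎

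**Remark 4.7.** For Ising models with bounded absolute row sums, the order $d\log N+\log(1/\alpha)$ appears in [7, Corollary 2] for the squared Frobenius error. Corollary 4.6 gives this order in the norm of the observed Hessian, for every degree and with unrestricted positive interactions. In contrast to [12], it does not need many blocks.

Our value of $\lambda$ is too small for numerical use, for which Corollary 4.3 is better suited. Geometrically weighted statistics have a degree which grows with $M$, so for them our constants are not uniform in $M$.

**Remark 4.8.** The division by $|a|_*$ in Theorem 4.5 is necessary up to a logarithmic factor. In the model of Proposition 3.2, take $n\equiv1\pmod4$, $\beta=0$ and $a=(n-2,-1)$, so that $|a|_*=3(n-2)$. On every $\frac{n-1}2$-regular graph we have $\Delta_m\langle a,s\rangle=2x_m-1$, and hence $\Lambda(a)=N\log(2\sigma(1))$. These graphs have total probability $e^{-O(n\log n)}$ by [15]. Therefore $\mathbb E[e^{\lambda\Lambda(a)}]\le1$ requires $\lambda=O(\log n/n)$. The same example shows that the sign condition in Theorem 4.2 cannot be dropped.

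## Appendix A: Auxiliary results for Section 3

The following lemma is a version of the Edwards–Sokal coupling [11].

**Lemma A.1.** Let $X$ have a law proportional to $\pi(x)\exp(\sum_Fc_Fx^F)$, where $\pi$ is a product measure and $F$ runs over a finite family of non-empty sets, with repetitions allowed. Put $\chi_F=x^F$ if $c_F\ge0$ and $\chi_F=1-x^F$ otherwise. Given $X$, mark the sets independently with probabilities $1-\exp(-|c_F|\chi_F(X))$.

Call an edge *free* if it lies in no marked set, and let $V$ be the set of free edges. Let $\omega$ consist of the marks and the values of $X$ outside $V$. Then, given $\omega$, the vector $X_V$ has law $\pi_V$.

*Proof.* The function $e^{c_Fx^F}$ is a constant multiple of $e^{|c_F|\chi_F}$. Hence the joint probability of $x$ and the marks is proportional to
$$\pi(x)\prod_{F\text{ marked}}(e^{|c_F|}-1)\chi_F(x).$$
The product does not involve $x_V$. ∎

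## Appendix B: Auxiliary results for Section 4.2

The first lemma is a standard application of the entropy method. We write $T^{(k)}$ for $T$ evaluated after flipping coordinate $k$.

**Lemma B.1.** Let $T\ge0$ be a function on a discrete cube with the uniform measure. Suppose that $|T-T^{(k)}|\le D$ for all $k$ and $\sum_k((T-T^{(k)})^+)^2\le DT$. Then, for $0\le t\le1/D$,
$$\mathbb E[e^{tT}]\le e^{4t\mathbb E[T]},\qquad\mathbb E[e^{-tT}]\le e^{-t\mathbb E[T]/2}.$$

*Proof.* The logarithmic Sobolev inequality on the cube [3, Theorem 5.1] states that $\operatorname{Ent}(\phi^2)\le\frac12\sum_k\mathbb E[(\phi-\phi^{(k)})^2]$. Take $\phi=e^{tT/2}$ with $|t|\le1/D$, and count each pair of neighbours at the point where $T$ is larger. This gives
$$\operatorname{Ent}(e^{tT})\le\frac{e\,t^2}4\,\mathbb E\Big[e^{tT}\sum_k\big((T-T^{(k)})^+\big)^2\Big]\le\frac34Dt^2\,\mathbb E[Te^{tT}].$$
For $\psi(t)=\log\mathbb E[e^{tT}]$ this reads $(\psi/t)'\le\frac34D\psi'$. Integrating from zero gives $\psi(t)\le t\,\mathbb E[T]/(1-\frac34Dt)$ for both signs of $t$. ∎

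The second lemma is the reason why Theorem 4.5 does not depend on the positive coefficients. It provides a bounded unbiased estimate of $p_m$ from a thinned graph, in the manner of the Good–Toulmin estimator [13].

**Lemma B.2.** Let $b(\beta)\le b$, $\varepsilon=e^{-2b}/(40r)$ and $\rho=\varepsilon/(1+\varepsilon)$. The multilinear polynomial of $p_m$ has absolute value at most $2$ at every point $y\in\{0,1+\varepsilon\}^E$.

*Proof.* Put $\eta=(1+2\varepsilon)^r-1\le e^{-2b}/15$ and $A=(1+\eta)/(1-\eta)$. Call a Boolean function *simple* if it is a maximum of monomials $x^F$ of degree at most $r$. The constants $0$ and $1$ count as simple. Fixing variables preserves this class.

We claim that the multilinear polynomial $\Psi$ of a product of $j$ simple functions satisfies $|\Psi(y)|\le A^j$. Variables with $y_k=0$ can be set to zero, so assume that all $y_k=1+\varepsilon$. We use induction on $j$ plus the number of variables. The claim is clear if $j=0$ or if the first factor is zero.

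Otherwise the first factor contains a monomial $x_{k_1}\cdots x_{k_l}$ with $0\le l\le r$. Splitting according to the first of these variables which vanishes gives the multilinear identity
$$\Psi=x_{k_1}\cdots x_{k_l}\Psi_0+\sum_{i=1}^lx_{k_1}\cdots x_{k_{i-1}}(1-x_{k_i})\Psi_i,$$
where the $\Psi_i$ are the corresponding restrictions. Here $\Psi_0$ is a product of $j-1$ simple functions, and each other $\Psi_i$ is a product of $j$ simple functions in fewer variables. Hence $|\Psi(y)|\le(1+\eta)A^{j-1}+\eta A^j=A^j$, which proves the claim.

Now let $\pi_0=\sigma(-b_m)$ and $\theta=e^{-b_m-h_m}\in(0,1]$. Then
$$p_m=\frac{\pi_0}{\pi_0+(1-\pi_0)\theta}=\sum_{j\ge0}\pi_0(1-\pi_0)^j(1-\theta)^j.\tag{10}$$
Select each $F\ni m$ independently with probability $1-e^{-|c_F|}$. Let $\phi$ be the maximum of the functions $\chi_F$ of Lemma A.1 over the selected sets, evaluated at $x_m=1$, with $\phi=0$ if no set is selected. Then $1-\theta$ is the mean of $\phi$. Hence $(1-\theta)^j$ is the mean of a product $\phi_1\cdots\phi_j$ of independent copies.

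Suppose that these $j$ selections contain $L$ sets with negative coefficients in total. Expand the product according to the values of their at most $rL$ variables. Each restriction is a product of $j$ simple functions. Since $|y_k|+|1-y_k|\le1+2\varepsilon$, the weights in the expansion have total absolute value at most $(1+\eta)^L$. Moreover, the mean of $(1+\eta)^L$ is at most $e^{jb\eta}$. So the multilinear polynomial of $(1-\theta)^j$ has absolute value at most $(Ae^{b\eta})^j$ at $y$.

Finally,
$$Ae^{b\eta}\le e^{(3+b)\eta}\le\exp(e^{-b}/5)\le1+e^{-b}/4\le1+\pi_0/2.$$
Summing the series (10) gives the bound $\pi_0/\big(1-(1-\pi_0)(1+\pi_0/2)\big)\le2$. ∎
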